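# Unbiased linear sketches of the first frequency moment need three counters for bounded relative variance

Claude

*Autonomous unpublished manuscript*

**Introduction.** A data stream over the items $[n]$ is a sequence of updates $(i,v)$, each of which adds $v$ to coordinate $f_i$ of a frequency vector $f$. Algorithms that estimate $F_p=\sum_i|f_i|^p$ under insertions and deletions keep *counters*, that is, linear functions of $f$.

A *$k$-counter estimator* consists of a random real $k\times n$ matrix $A$ and a random measurable decoder $g:\mathbb R^k\to\mathbb R$, with any joint distribution. It returns $Z=g(Af)$. It is *unbiased* if $\mathsf E[Z]=F_p$ for all $f\in\mathbb R^n$, and its *relative variance* is $\sup_{f\ne0}\mathsf{Var}[Z]/F_p^2$.

Unbiased estimators of bounded relative variance lead to fast algorithms: one hashes the items into buckets, runs an estimator in each bucket, and adds the results. For $F_2$, one counter is enough [1]. The $F_1$ algorithm of Ganguly and Kar [5] keeps three stable counters in each bucket of its table for light items. We ask whether some other matrix or decoder could do the same work with fewer.

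**Previous Work.** Stable sketches are due to Indyk [8]. Li, Hastie and Church [14] and Li [13] showed that a scaled geometric mean of $k$ stable counters is unbiased for $k\ge2$ and has bounded relative variance for $k\ge3$. Three such counters per bucket are used in [5] and, independently, by Nelson and Woodruff [17]. The space-optimal algorithm of [9] uses a variant of the same estimator. These variance calculations concern particular estimators on particular matrices.

General lower bounds are known for the number of bits [10] and the number of counters [6]. They hold up to constant factors, so they do not separate two counters from three. We know of no earlier bound that does so for arbitrary matrices and decoders.

For general norms, Andoni, Krauthgamer and Razenshteyn [2] showed that a constant-factor sketch with a constant number of bits implies an embedding into $L_q$ for every $q<1$.

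**This work.** We show that three counters cannot be replaced by two. All results count real counters rather than bits, and the upper bounds use fully independent random variables. The parameters $0<p<2$, $k$ and $r$ are fixed.

1. The least relative variance of an unbiased estimator of $F_1$ is exactly $n-1$ with one counter, $\Theta(\log n)$ with two, and $O(1)$ with three. More generally, let $r>1$. The least relative $r$th moment of an unbiased $k$-counter estimator of $F_p$ is $\Theta(1)$ if $r<k$, $\Theta(\log n)$ if $r=k$, and $n^{\Theta(1)}$ if $r>k$ (Theorem 5).

2. Allowing bias does not rescue two counters in an algorithm that adds up per-bucket estimates. Suppose no item carries more than an $\epsilon^3$ fraction of $F_p$, $\epsilon$ is small, and $n$ is at least a suitable power of $1/\epsilon$. Then a $1\pm\epsilon$ estimate takes $\Theta(\epsilon^{-2}\log\epsilon^{-1})$ buckets of two counters, but only $O(\epsilon^{-2})$ buckets of three (Theorem 6).

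3. Among norms, $\ell_1$ is the only obstacle to using two counters. Consider an infinite-dimensional Banach space whose finite-dimensional subspaces have constant-factor linear sketches of bounded size. We ask for an estimate of the norm whose mean is correct up to a constant factor and whose relative variance is bounded. This takes one counter if the space is isomorphic to a Hilbert space, three if it contains the spaces $\ell_1^n$ uniformly, and two otherwise (Theorem 7).

The main tool is Lemma 3. It gives a family of sparse heavy-tailed inputs with the following property. If the input is made $t$ times sparser, then every event determined by $k$ counters keeps an $\Omega(t^{-k})$ fraction of its probability, whatever the matrix. A decoder that answers correctly on the denser input must therefore overestimate the sparser one with probability about $t^{-k}$.

The exponent is suggested by the decay of multivariate stable densities [19]. The proof, by Gaussian elimination, does not use those estimates.

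**Algorithm.** We describe the estimators that attain the upper bounds.

*Notation.* The letters $c$ and $C$ denote positive constants that may depend on $p,k,r$, but not on $n$, $\epsilon$, $f$ or the estimator. Constants without subscripts may change from line to line. An inequality between measures holds on every Borel set.

The *sampling estimator* keeps one counter $f_I$, for a uniformly random $I\in[n]$, and returns $n|f_I|^p$.

The *minimum estimator*, for $k\ge2$, fills $A$ with independent standard symmetric $p$-stable variables. Its counters are distributed as $F_p^{1/p}S_1,\dots,F_p^{1/p}S_k$, where the $S_j$ are independent $p$-stable variables, so that $\mathsf{Pr}[|S_j|^p>z]\le C/z$ [18]. It returns
$$Z_{\min}=\frac{\min_j|(Af)_j|^p}{\mathsf E[\min_j|S_j|^p]}.$$
This estimate is unbiased, and
$$\mathsf{Pr}[Z_{\min}>zF_p]\le Cz^{-k}.\tag{1}$$

The *reweighted estimator* applies importance sampling to the matrix. Put
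$$R(A)=\min_j\Big(\sum_i|A_{ji}|\Big)^p,\qquad \phi(A)=\frac12\Big(1+\frac{R(A)}{\mathsf E[R]}\Big).$$
Draw $A$ from the law with density $\phi$ relative to the stable law above, and return $Z_{\min}/\phi(A)$.

A *bucketed estimator* with $B$ buckets of $k$ counters consists of a map $h:[n]\to[B]$, decoders $g_b$, and $k\times n$ matrices $A_b$ whose columns vanish outside $h^{-1}(b)$. These may have any joint distribution. It returns $\sum_bg_b(A_bf)$. The light estimator of [5] has this form when no bucket is discarded. We call a bucketed estimator *$\epsilon$-accurate* if, for every $f$ with $\max_i|f_i|^p\le\epsilon^3F_p$, its error is at most $\epsilon F_p$ with probability at least $6/7$.

The analysis uses two classical theorems.

**Theorem 1 ([4]).** *Let $Z_1,\dots,Z_B$ be independent, and let $Z_b'$ be an independent copy of $Z_b$. There is an absolute constant $C$ such that, for every interval $I$ of length $\ell>0$,*
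$$\mathsf{Pr}\Big[\sum_bZ_b\in I\Big]\le C\Big(\sum_b\mathsf E\big[\min\{1,(Z_b-Z_b')^2/\ell^2\}\big]\Big)^{-1/2}.$$

A Banach space $X$ has *type* $p'\in[1,2]$ if, for some $T$ and all finite sequences $(x_j)$, independent random signs give $\mathsf E\|\sum_j\pm x_j\|\le T(\sum_j\|x_j\|^{p'})^{1/p'}$. Every space has type 1. Let $p_X$ be the supremum of the types of $X$.

**Theorem 2 ([11, 16] and [12]).** *Let $X$ be an infinite-dimensional Banach space.*

*(a) For every $n$, the space $\ell_{p_X}^n$ embeds linearly in $X$ with distortion at most 2. In particular, $p_X=1$ if and only if $X$ contains the spaces $\ell_1^n$ uniformly, that is, with bounded distortion.*

*(b) If the finite-dimensional subspaces of $X$ are Euclidean up to bounded distortion, then $X$ is isomorphic to a Hilbert space.*

**Analysis.** We begin with the moments of these estimators, for $r>1$. The sampling estimator is unbiased and has $\mathsf E[Z^r]\le n^{r-1}F_p^r$. By (1), $\mathsf E[Z_{\min}^r]\le CF_p^r$ when $r<k$.

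For the reweighted estimator, put $U=n^{1+p}$. A union bound within each row gives $\mathsf{Pr}[R>z]\le(CU/z)^k$, so $\mathsf E[R]\le CU$. Since $\max_i|f_i|^p\le F_p$, we have $Z_{\min}\le CRF_p$. Hence $Z_{\min}/\phi\le C\min\{Z_{\min},UF_p\}$. The change of measure keeps the estimator unbiased. By (1), its $r$th moment is at most
$$C\,\mathsf E\big[Z_{\min}\min\{Z_{\min},UF_p\}^{r-1}\big]\le CF_p^r\Big(1+\int_1^Uz^{r-1-k}\,dz+U^{r-k}\Big),\tag{2}$$
where the expectation is under the stable law. The bracket is $O(\log n)$ for $r=k$ and $n^{O(1)}$ for $r>k$.

*The hard inputs.* Fix $\alpha=(p+2)/2$, so that $p<\alpha<2$. Let $H(u)=\min\{1,u^{-\alpha}\}$, with $H(0)=1$ and $H(\infty)=0$. The input of *rate* $\theta>0$ has coordinates $f_i=w_i\gamma_i$. Here all variables are independent, each $\gamma_i$ is standard Gaussian, and the weights $w_i\ge0$ satisfy
$$\mathsf{Pr}_\theta[w_i\le u]=e^{-\theta H(u)}\qquad(u\ge0).$$
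Thus $w_i=0$ with probability $e^{-\theta}$, and on $(1,\infty)$ it has density $\theta\alpha u^{-1-\alpha}e^{-\theta H(u)}$.

For $\theta\le1$, the mean $\mu(\theta)=\mathsf E_\theta[F_p]$ lies between $cn\theta$ and $Cn\theta$. Fix $\sigma\in(1,2]$ with $p\sigma<\alpha$, so that $\mathsf E_\theta|f_i|^{p\sigma}\le C\theta$. Put $\delta=(\sigma-1)/8$, and define the event
$$\textsf{Typical}\ \equiv\ |F_p-\mu(\theta)|\le n^{-\delta}\mu(\theta)\ \text{ and }\ \max_i|f_i|^p\le n^{-\delta}\mu(\theta).$$
Independent centred variables satisfy $\mathsf E|\sum_iY_i|^\sigma\le2\sum_i\mathsf E|Y_i|^\sigma$ [3]. With Markov's inequality and a union bound, this shows that $\textsf{Typical}$ fails with probability at most $Cn^{\delta\sigma}(n\theta)^{1-\sigma}$. So, for large $n$,
$$\mathsf{Pr}_\theta[\textsf{Typical}]\ge1-n^{-\delta}\qquad(n^{-1/2}\le\theta\le1).\tag{3}$$

*Comparing two rates.* Fix a $k\times n$ matrix $A$. We show that, for $t\ge2$, the law of $Af$ at rate $t\theta$ is at most $Ct^k$ times its law at rate $\theta$.

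Run Gaussian elimination on the rows $\rho_1,\dots,\rho_k$ of $A$, with pivots chosen by the weights. At step $j$, let $m_j=\max_i|\rho_{j,i}|w_i$.

- If $m_j=0$, call row $j$ *idle* and move on.
- Otherwise the maximizer $i_j$ is almost surely unique. Call it a *pivot*, and subtract multiples of $\rho_j$ from the later rows so that they vanish in column $i_j$.

The *pattern* $\pi$ records which rows are idle and the pivot of each other row. The pivots are distinct. The pattern alone determines the final rows, which we again write as $\rho_j$. It also determines an invertible linear map taking $(\rho_j\cdot f)_{j\le k}$ to $Af$.

Fix a pattern with $d\le k$ pivots, and let $u=(u_j)\in(1,\infty)^d$ list the pivot weights. Then $m_j(u)=|\rho_{j,i_j}|u_j$ for pivot rows, and $m_j(u)=0$ for idle rows. Let $\mathcal U_\pi$ be the set of $u$ with $|\rho_{j,i_l}|u_l\le m_j(u)$ for every row $j$ and every pivot $i_l$. For an item $i$ that is not a pivot, put
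$$\tau_i(u)=\min\{m_j(u)/|\rho_{j,i}|:\ \rho_{j,i}\ne0\},\qquad\min\emptyset=\infty .$$

By induction on the steps, and up to a null set, the pattern is $\pi$ exactly when $u\in\mathcal U_\pi$ and $w_i\le\tau_i(u)$ for all non-pivots $i$. Therefore, at rate $\theta$, the pair $(\pi,u)$ has density $\theta^d\nu(u)e^{-\theta\Lambda(u)}$ on $\mathcal U_\pi$, where
$$\nu(u)=\prod_j\alpha u_j^{-1-\alpha},\qquad\Lambda(u)=\sum_jH(u_j)+\sum_{i\text{ not a pivot}}H(\tau_i(u)).$$
(If $d=0$, then $\mathcal U_\pi$ is a single point of measure one.) Given $(\pi,u)$, the other weights are independent, each conditioned on $w_i\le\tau_i$. For $L\ge1$,
$$L\,\mathcal U_\pi\subseteq\mathcal U_\pi,\qquad\Lambda(Lu)\le\Lambda(u),\qquad\nu(u)\,du=L^{\alpha d}\,\nu(Lu)\,d(Lu).\tag{4}$$

Now condition on all the weights. Idle rows have $\rho_j\cdot f=0$. The vector $y=(\rho_j\cdot f/m_j)$, indexed by the pivot rows, is Gaussian with covariance $S=\sum_iv_iv_i^T$, where $v_i=(\rho_{j,i}w_i/m_j)_j$.

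The vectors $v_i$ of the pivots form a triangular matrix with diagonal entries $\pm1$ and all entries in $[-1,1]$. Such matrices form a compact set of invertible matrices, so $S\succeq\kappa I$ for some $\kappa=\kappa(k)>0$. For a non-pivot $i$, every entry of $v_i$ is at most $w_i/\tau_i$ in absolute value, where $0/0=0$. Hence
$$\operatorname{tr}S\le k^2+kY,\qquad Y=\sum_{i\text{ not a pivot}}(w_i/\tau_i)^2 .$$
Let $L_w$ be the least positive integer with $\kappa L_w^2\ge k^2+kY$. Then $\kappa I\preceq S\preceq\kappa L_w^2I$.

Let $\Gamma_{\pi,u}$ be the law that $Af$ would have if $y$ had covariance $\kappa I$. Covariance $\kappa L^2I$ then corresponds to $\Gamma_{\pi,Lu}$. Comparing Gaussian densities gives
$$L_w^{-k}\,\Gamma_{\pi,u}\ \le\ \text{law}(Af\mid w)\ \le\ L_w^k\,\Gamma_{\pi,L_wu}.\tag{5}$$

Next we control $L_w$ given $(\pi,u)$. For $0<z<1$,
$$\mathsf{Pr}_\theta[w_i>z\tau_i\mid w_i\le\tau_i]\le\theta H(z\tau_i)\le\theta z^{-\alpha}H(\tau_i).$$
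Integrating against $2z\,dz$ and summing over $i$ gives $\mathsf E_\theta[Y\mid\pi,u]\le\beta\theta\Lambda(u)$, where $\beta=2/(2-\alpha)$.

Choose $\lambda>0$ with $(e^\lambda-1)\beta=1/4$. The terms of $Y$ are conditionally independent and lie in $[0,1]$, so $\mathsf E_\theta[e^{\lambda Y}\mid\pi,u]\le e^{\theta\Lambda(u)/4}$. The inequalities of Markov and Jensen now give, at every rate $\theta$,
$$\mathsf{Pr}_\theta[L_w=L\mid\pi,u]\le Ce^{-cL^2}e^{\theta\Lambda(u)/4},\tag{6}$$
$$\mathsf E_\theta[L_w^{-k}\mid\pi,u]\ge c\,(1+\theta\Lambda(u))^{-k/2}\ge c\,e^{-\theta\Lambda(u)/2}.\tag{7}$$

For a Borel set $E\subseteq\mathbb R^k$, put
$$J=\sum_\pi\int_{\mathcal U_\pi}\theta^d\nu(u)\,e^{-3\theta\Lambda(u)/2}\,\Gamma_{\pi,u}(E)\,du .$$
The left inequality of (5), together with (7), gives $\mathsf{Pr}_\theta[Af\in E]\ge cJ$. The right inequality of (5), together with (6) at rate $t\theta$, gives
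$$\mathsf{Pr}_{t\theta}[Af\in E]\le Ct^k\sum_{L\ge1}L^ke^{-cL^2}\sum_\pi\int_{\mathcal U_\pi}\theta^d\nu(u)\,e^{-3t\theta\Lambda(u)/4}\,\Gamma_{\pi,Lu}(E)\,du .$$
Since $t\ge2$, (4) bounds the exponential in the integrand by $e^{-3\theta\Lambda(Lu)/2}$. After the substitution $u'=Lu$, (4) bounds the sum over $\pi$ by $L^{\alpha k}J$. The series in $L$ converges, which establishes the lemma.

**Lemma 3.** *There is a constant $K=K(k,\alpha)\ge1$ such that, for every $n$, every real $k\times n$ matrix $A$, every Borel set $E$, every $\theta>0$, and $t=1$ or $t\ge2$,*
$$\mathsf{Pr}_{t\theta}[Af\in E]\le Kt^k\,\mathsf{Pr}_\theta[Af\in E].\qquad\square$$

*The lower bound on moments.* Let $r>1$ and $r\ge k$. Suppose a $k$-counter estimator satisfies, for all $f$,
$$\mathsf E|Z|\ge F_p,\qquad\mathsf E|Z|^r\le VF_p^r.\tag{8}$$
Every unbiased estimator satisfies the first condition. Choose $0<\eta<1/2$ with $\eta(k+\frac1{r-1})<\delta$. We may assume that $n$ is large and that $V\le n^\eta$, since otherwise $V$ is already polynomially large.

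Put $s=\sqrt n$, and let $t\le n^\eta$ be a power of two. A typical input of rate $ts/n$ has $c_1ts\le F_p\le C_1ts$. With $L=(2V)^{1/(r-1)}$, condition (8) gives, for each $f$,
$$\mathsf E\big[\min\{|Z|,LF_p\}\big]\ge F_p-VF_p/L^{r-1}=F_p/2 .$$
Averaging over typical inputs, we obtain a constant $c_2$ with
$$\int_0^{C_1Lt}\mathsf{Pr}_{ts/n}[\,|Z|>zs\,]\,dz\ge3c_2t .$$

Define
$$N(z)=\mathsf{Pr}_{s/n}[\,|Z|>zs\text{ and }\textsf{Typical}\,].$$
Apply Lemma 3 to each outcome of $(A,g)$ and use (3). The integrand above is then at most $Kt^k(N(z)+n^{-\delta})$. The range $z\le c_2t$ contributes at most $c_2t$ to the integral. The term $n^{-\delta}$ contributes at most $KC_1Lt^{k+1}n^{-\delta}$, which is at most $c_2t$ by the choice of $\eta$. Therefore
$$\int_{c_2t}^\infty N(z)\,dz\ge(c_2/K)\,t^{1-k}.$$

Multiply by $t^{r-1}$ and sum over $t$. Since $r>1$, the sum of $t^{r-1}$ over powers of two $t\le z/c_2$ is at most $Cz^{r-1}$. Hence
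$$\sum_{t\le n^\eta}t^{r-k}\le C\int_0^\infty z^{r-1}N(z)\,dz\le CV,\tag{9}$$
where the last step uses (8) on typical inputs of rate $s/n$. So $V=\Omega(\log n)$ if $r=k$, and $V=n^{\Omega(1)}$ if $r>k$.

*One counter.* Here the second moment can be treated exactly. Let $\|\cdot\|$ be any norm on $\mathbb R^n$. Suppose $Z=g(\langle a,x\rangle)$ satisfies $\|x\|^2\le\mathsf E[Z^2]\le V\|x\|^2$ for all $x$. By changing $g$, we may take $\|a\|_2=1$. The input $x=0$ shows that $g(0)=0$ almost surely.

For $0<\zeta<1$, let $\omega$ be the probability measure on $\mathbb R\setminus\{0\}$ with density proportional to $\min\{|\lambda|,1/|\lambda|\}^\zeta/|\lambda|$. Put $G=\int g(\lambda)^2\lambda^{-2}\,d\omega(\lambda)$. For $0<|z|\le1$, the image of $\omega$ under $\lambda\mapsto z\lambda$ lies between $|z|^\zeta\omega$ and $|z|^{-\zeta}\omega$.

Take $\|x\|_2=1$. Apply the hypothesis to $\lambda x$, divide by $\lambda^2$, and integrate against $\omega$. This gives
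$$\mathsf E\big[G\,|\langle a,x\rangle|^{2+\zeta}\big]\le V\|x\|^2,\qquad\mathsf E\big[G\,|\langle a,x\rangle|^{2-\zeta}\big]\ge\|x\|^2 .$$
Summing the first inequality over the standard basis bounds $\mathsf E[G]$ independently of $\zeta$. As $\zeta\to0$, the functions $|z|^{2\pm\zeta}$ converge uniformly to $z^2$ on $[-1,1]$. A subsequential limit of the forms $\mathsf E[G\langle a,x\rangle^2]$ therefore has the following property.

**Lemma 4.** *If a one-counter estimator satisfies $\|x\|^2\le\mathsf E[Z^2]\le V\|x\|^2$ for all $x$, then some quadratic form $Q$ satisfies $\|x\|^2\le Q(x)\le V\|x\|^2$ for all $x$.* □

For the $\ell_1$ norm, averaging $Q$ over $\{\pm1\}^n$ gives $n^2\le\sum_iQ(e_i)\le nV$. Thus $V\ge n$, and the sampling estimator attains this value. Together with (1), (2) and (9), this completes the first result.

**Theorem 5.** *Fix $0<p<2$, $k\ge1$ and $r>1$. Let $V(n)$ be the infimum of $\sup_{f\ne0}\mathsf E|Z|^r/F_p^r$ over all unbiased $k$-counter estimators of $F_p$ on $\mathbb R^n$. As $n\to\infty$,*
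$$V(n)=\begin{cases}\Theta(1)&\text{if }r<k,\\ \Theta(\log n)&\text{if }r=k,\\ n^{\Theta(1)}&\text{if }r>k.\end{cases}$$
*For $p=k=1$ and $r=2$, $V(n)=n$ exactly. The lower bounds still hold if unbiasedness is weakened to $\mathsf E|Z|\ge F_p$.* □

*Integer frequencies.* The bound (9) also holds when $A$ has integer entries and (8) is assumed only for $f\in\mathbb Z^n$, with no limit on the magnitude of $f$. Quantitative transfers of this kind are developed in [7], but a limiting argument suffices here.

Replace $f$ by $\tilde f=\lfloor P^2f\rfloor+e$, where $e$ is uniform on $\{-P,\dots,P\}^n$. If $Af=Af'$, then $A(\lfloor P^2f\rfloor-\lfloor P^2f'\rfloor)$ lies in a finite subset of the lattice $A\mathbb Z^n$ that depends only on $A$. It therefore equals $Ae'$ for an integer vector $e'$ bounded in terms of $A$. Shifting $e$ by $e'$ changes its law by $O_A(1/P)$ in total variation. Up to this error, the law of $A\tilde f$ given $f$ depends only on $Af$.

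Fix $n$ and let $P\to\infty$. Lemma 3 then holds for $\tilde f$ with an additive error whose mean over $A$ tends to zero. Also $\tilde f/P^2\to f$ uniformly. The derivation of (9) applies to the output divided by $P^{2p}$.

*Bucketed estimators.* Let $\epsilon$ be below a small constant. For the upper bounds, take $h$ pairwise independent and run independent minimum estimators in the buckets. Let $F^{(b)}$ be the contribution of bucket $b$ to $F_p$. The output is distributed as $\sum_bF^{(b)}Y_b$, where the $Y_b$ are independent copies of $Z_{\min}/F_p$, independent of $h$. On the promised inputs,
$$\mathsf E\Big[\sum_b(F^{(b)})^2\Big]\le(1/B+\epsilon^3)F_p^2 .$$
For $k=3$, Chebyshev's inequality shows that $B=O(\epsilon^{-2})$ suffices.

For $k=2$, replace each $Y_b$ by $\min\{Y_b,B\}$ in the analysis. By (1), this changes the output with probability $O(1/B)$ and changes its mean by $O(F_p/B)$. The variance becomes $O((1/B+\epsilon^3)F_p^2\log B)$. So $B=O(\epsilon^{-2}\log\epsilon^{-1})$ suffices.

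For the lower bound, take an $\epsilon$-accurate estimator with $k=2$, and let $n\ge(2/\epsilon^3)^{1/\delta}$. Consider the rates $\theta=2^jn^{-1/2}$ with $1\le2^j\le\epsilon^{-1/3}$. For a fixed outcome of the estimator's randomness, let $e(\theta)$ be the sum of two probabilities at rate $\theta$:

- that the output on $f$ lies outside $(1\pm2\epsilon)\mu(\theta)$;
- that the output on $f/\sqrt2$ lies outside $(1\pm2\epsilon)2^{-p/2}\mu(\theta)$.

Typical inputs satisfy the promise, so $\mathsf E[e(\theta)]\le2/7+2n^{-\delta}\le0.3$. Fix an outcome for which the average of $e(\theta)$ over the rates is at most $0.3$. At least a quarter of the rates then have $e(\theta)\le0.4$, and we call these *good*. The bucket outputs $Z_b=g_b(A_bf)$ are now independent, because they read disjoint coordinates.

Let $\theta_*$ be the smallest good rate, and put $s=\mu(\theta_*)$. Let $M_b$ be a median of $Z_b$ at this rate, and redefine
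$$N(z)=\sum_b\mathsf{Pr}_{\theta_*}[\,|Z_b-M_b|>zs\,].$$
We have $\mathsf{Pr}[|Z_b-M_b|>x]\le2\,\mathsf{Pr}[|Z_b-Z_b'|>x]$. Theorem 1 with $\ell=4\epsilon s$, and the monotonicity of $N$, therefore give
$$\int_0^\epsilon zN(z)\,dz\le C\epsilon^2,\qquad N(\epsilon)\le C.\tag{10}$$

Now take any good rate $t\theta_*$, and let $Z_b^-$ be the output of bucket $b$ on $f/\sqrt2$. Given the weights, $A_bf$ is a centred Gaussian of dimension at most two. Comparing densities gives
$$\text{law}(Z_b^-)\le2\,\text{law}(Z_b).\tag{11}$$
We can thus couple $Z_b$ and $Z_b^-$, independently for different $b$, so that $W_b=Z_b-Z_b^-$ vanishes with probability at least $1/2$. Since the rate is good, with probability at least $0.6$ the sum $\sum_bW_b$ lies in the interval $I$ of length $8\epsilon\mu(t\theta_*)$ centred at $(1-2^{-p/2})\mu(t\theta_*)$.

Write $W_b=\xi_bW_b'$, where the $\xi_b\in\{0,1\}$ are fair bits independent of each other and of the $W_b'$. If some $|W_b'|$ exceeds $|I|$, then at most one of the two values of $\xi_b$ puts the sum in $I$. So with probability at least $0.1$, the sum lies in $I$ and every $|W_b|$ is at most $|I|$. It follows that $\sum_b\mathsf E[\min\{|W_b|,|I|\}]\ge cts$. Equivalently, for some constant $c_3$,
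$$\int_0^{C\epsilon t}\sum_b\mathsf{Pr}[\,|W_b|>2zs\,]\,dz\ge3c_3t .$$

If $|W_b|>2zs$, then $Z_b$ or $Z_b^-$ is more than $zs$ away from $M_b$. By Lemma 3 and (11), the integrand is at most $\min\{B,3Kt^2N(z)\}$. The range $z\le c_3t/B$ contributes at most $c_3t$. By (10), the range $z\ge\epsilon$ contributes at most $C\epsilon t^3\le C\epsilon^{1/3}t\le c_3t$. Hence
$$\int_0^\epsilon t\,\mathbf 1[t\le Bz/c_3]\,N(z)\,dz\ge\frac{c_3}{3K}.$$
Sum this over the $\Omega(\log\epsilon^{-1})$ good rates. Their values of $t$ are distinct powers of two, so the left sides add up to at most $(2B/c_3)\int_0^\epsilon zN(z)\,dz\le CB\epsilon^2$. This gives the matching lower bound on $B$.

**Theorem 6.** *Fix $0<p<2$. There are constants $\epsilon_0,C_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-C_0}$. The least number of buckets in an $\epsilon$-accurate bucketed estimator of $F_p$ with two counters per bucket is $\Theta(\epsilon^{-2}\log\epsilon^{-1})$. With three counters per bucket it is $O(\epsilon^{-2})$.* □

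Theorem 6 makes no claim about decoders that combine the buckets other than by addition.

*Other norms.* Call a real Banach space $X$ *sketchable* if there are $k_0$ and $D$ such that every finite-dimensional subspace has a $k_0$-counter estimator with
$$\mathsf{Pr}\big[\|x\|\le Z\le D\|x\|\big]\ge2/3\quad\text{for all }x.$$
Say that $k$ counters *control the $r$th moment* on $X$ if there is a $V$ such that every finite-dimensional subspace has a $k$-counter estimator $Z\ge0$ with $\mathsf E[Z]\ge\|x\|$ and $\mathsf E[Z^r]\le V\|x\|^r$ for all $x$.

Suppose first that $p=p_X<2$ and $r\ge\max\{2,kp\}$, and that $k$ counters control the $r$th moment. Restrict to the copies of $\ell_p^n$ from Theorem 2(a), scaled so that $\|f\|_p\le\|f\|\le2\|f\|_p$. Since $p\ge1$, the estimator $Z^p$ satisfies (8) with exponent $r/p$ and constant $2^rV$. As $r/p\ge k$ and $r/p>1$, this contradicts Theorem 5.

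For the upper bound, let $X$ be sketchable and $0<q<p_X$. We embed each finite-dimensional subspace $X_0$ into $L_q$ with bounded distortion. For bit sketches, such an embedding follows from [2] and Maurey's factorization theorem [15]. We give a direct argument for real counters. Constants may now depend on $X$ and $q$, but not on $X_0$.

Choose $q<q'<p'$ such that $X$ has type $p'$. Let $\chi$ be a probability measure on the unit sphere of $X_0$ that gives positive mass to each vector of some basis. Draw $x_0,x_1,\dots$ independently from $\chi$, and independently of the $k_0$-counter estimator $(A,g)$. With independent standard Gaussians $\gamma_j$, put
$$\xi=\sum_{j\ge1}j^{-1/q'}\gamma_jx_j,\qquad y_j=Ax_j,\qquad\Sigma=\sum_{j\ge1}j^{-2/q'}y_jy_j^T .$$
The type inequality gives $\mathsf E\|\xi\|\le C_4$. Almost surely $\Sigma$ is invertible on the range of $A$, so $|x|_*=\|\Sigma^{-1/2}Ax\|_2$ is a random Euclidean seminorm on $X_0$.

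To bound this seminorm below, fix a unit vector $x$. Put $R_0=20C_4$ and $z=(D+2)R_0x$. We have $\|\xi\|\le R_0$ with probability at least $19/20$. The event $Z\le DR_0$ therefore has probability at least $19/30$ on the input $\xi$, and at most $11/30$ on the input $\xi+z$.

Given $A$, $g$ and the $x_j$, the sketches of these two inputs are Gaussians with covariance $\Sigma$ whose means differ by $Az$. Their total variation distance is at most $\min\{1,|z|_*\}$. Hence $\mathsf E[\min\{1,|z|_*\}]\ge1/4$, and so $\mathsf{Pr}[|z|_*\ge1/8]\ge1/8$. Thus
$$\mathsf E|x|_*^q\ge c_4\quad\text{for every unit vector }x.\tag{12}$$

To bound it above, consider the leverage scores $\ell_i=y_i^T(\sum_{j=0}^my_jy_j^T)^+y_i$ for $0\le i\le m$, where $^+$ denotes the pseudoinverse. They are exchangeable and sum to at most $k_0$, so $\mathsf{Pr}[\ell_0>1/2]\le2k_0/m$. If $\ell_0\le1/2$, then
$$y_0y_0^T\preceq\sum_{j=1}^my_jy_j^T\preceq m^{2/q'}\Sigma,$$
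and so $|x_0|_*\le m^{1/q'}$. Since $q<q'$, it follows that
$$\mathsf E|x_0|_*^q\le C_5.\tag{13}$$
The constants $c_4$ and $C_5$ do not depend on $\chi$.

Let $\Phi$ be the set of functions $\varphi(x)=\mathsf E|a(x)|^q$, with $a$ a random linear functional on $X_0$, that are finite and at least $c_4$ on the unit sphere. This is a convex set of continuous functions. It contains $x\mapsto\mathsf E|x|_*^q$, for three reasons. The $q$th power of a Euclidean seminorm is the $q$th absolute moment of a Gaussian functional. The lower bound is (12). Finally, (13) gives finiteness on a basis, and hence everywhere.

Given any probability measure $\chi'$ on the sphere, let $\chi$ be the average of $\chi'$ and the uniform measure on a basis of unit vectors. By (13), some $\varphi\in\Phi$ has $\int\varphi\,d\chi'\le2C_5$. Consequently some $\varphi\in\Phi$ is below $3C_5$ on the whole sphere. Otherwise the Hahn–Banach theorem would separate $\Phi$ from the open convex set of continuous functions below $3C_5$. The separating measure would be positive, and normalizing it would give a $\chi'$ with $\int\varphi\,d\chi'\ge3C_5$ for all $\varphi\in\Phi$.

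For this $\varphi$, the function $e^{-\varphi}$ is the characteristic function of a symmetric $q$-stable random functional [18]. Take $k$ independent copies of it as counters. The least of their absolute values is distributed as $\varphi(x)^{1/q}\min_j|S_j|$, where the $S_j$ are independent standard $q$-stable variables. Here $c\|x\|\le\varphi(x)^{1/q}\le C\|x\|$, and $\min_j|S_j|$ has finite moments of all positive orders below $kq$. After scaling, and since $q<p_X$ was arbitrary, $k$ counters control the $r$th moment whenever $2\le r<kp_X$.

It remains to treat one counter and $r=2$. On a Hilbert space, a Gaussian counter controls the second moment. Conversely, if one counter controls it, then Lemma 4 and Theorem 2(b) show that $X$ is isomorphic to a Hilbert space. These facts combine into the last result.

**Theorem 7.** *Let $X$ be a sketchable infinite-dimensional real Banach space, and let $r\ge2$. If $r<kp_X$, then $k$ counters control the $r$th moment on $X$. When $p_X<2$, the converse also holds. The least number of counters that control the second moment is one if $X$ is isomorphic to a Hilbert space, three if $X$ contains the spaces $\ell_1^n$ uniformly, and two otherwise.* □

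## References

[1] N. Alon, Y. Matias, and M. Szegedy. "The space complexity of approximating the frequency moments". *J. Comput. Syst. Sci.*, 58(1):137–147, 1999.

[2] A. Andoni, R. Krauthgamer, and I. Razenshteyn. "Sketching and embedding are equivalent for norms". In *Proceedings of STOC*, 2015. arXiv:1411.2577.

[3] B. von Bahr and C.-G. Esseen. "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$". *Ann. Math. Statist.*, 36:299–303, 1965.

[4] C.-G. Esseen. "On the concentration function of a sum of independent random variables". *Z. Wahrsch. Verw. Gebiete*, 9:290–308, 1968.

[5] S. Ganguly and P. Kar. "Estimating first frequency moment of data stream in nearly optimal space and time". See also arXiv:1005.0809, 2010.

[6] S. Ganguly and D. P. Woodruff. "High probability frequency moment sketches". In *Proceedings of ICALP*, 2018. arXiv:1805.10885.

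[7] E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, and S. Zhou. "Lifting linear sketches: optimal lower bounds and adversarial robustness". In *Proceedings of STOC*, 2025.

[8] P. Indyk. "Stable distributions, pseudorandom generators, embeddings, and data stream computation". *J. ACM*, 53(3):307–323, 2006.

[9] D. M. Kane, J. Nelson, E. Porat, and D. P. Woodruff. "Fast moment estimation in data streams in optimal space". In *Proceedings of STOC*, 2011. arXiv:1007.4191.

[10] D. M. Kane, J. Nelson, and D. P. Woodruff. "On the exact space complexity of sketching and streaming small norms". In *Proceedings of SODA*, 2010.

[11] J.-L. Krivine. "Sous-espaces de dimension finie des espaces de Banach réticulés". *Ann. of Math.*, 104:1–29, 1976.

[12] S. Kwapień. "Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients". *Studia Math.*, 44:583–595, 1972.

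[13] P. Li. "Estimators and tail bounds for dimension reduction in $\ell_\alpha$ $(0<\alpha\le2)$ using stable random projections". In *Proceedings of SODA*, pages 10–19, 2008.

[14] P. Li, T. J. Hastie, and K. W. Church. "Nonlinear estimators and tail bounds for dimension reduction in $l_1$ using Cauchy random projections". *J. Mach. Learn. Res.*, 8, 2007. arXiv:cs/0610155.

[15] B. Maurey. *Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$*. Astérisque 11, 1974.

[16] B. Maurey and G. Pisier. "Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach". *Studia Math.*, 58:45–90, 1976.

[17] J. Nelson and D. P. Woodruff. "Fast Manhattan sketches in data streams". In *Proceedings of PODS*, 2010.

[18] G. Samorodnitsky and M. S. Taqqu. *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.

[19] T. Watanabe. "Asymptotic estimates of multi-dimensional stable densities and their applications". *Trans. Amer. Math. Soc.*, 359:2851–2879, 2007.
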